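# CURVED CONSTRAINTS WITH AN EXACT LINEARIZATION IN CONE-CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be a closed convex cone in $R^m$, with interior and containing no line. We study the constraint

$$g(x)\in B,$$

where $g$ is differentiable and $B$-concave, near a point at which $g$ vanishes, has a surjective derivative and is twice differentiable. Suppose that the constraint and its linearization have the same solutions near this point. Then $g$ is affine on the nearby solutions, unless $B$ has an isolated extreme ray or is a Siegel cone. Every cone of these two types is an exception. A constraint of this kind that is curved along every ray in the closure of the set of extreme rays exists if, and only if, $B$ is the direct sum of a symmetric cone and a polyhedral cone. The proofs rest on a sharp growth inequality, which extends a rigidity property of matrix convex functions to the non-isolated extreme rays of any such cone. Both classifications fail in the class $C^{1,\alpha}$, for every $\alpha<1$.

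*Subject classification (MSC 2020):* 90 C 25, 52 A 20, 17 C 20.

## 1. Introduction

This paper concerns the constraint of the program

(P) Maximize $f(x)$ such that $g(x)\in B$,

where $g$ is a Fréchet-differentiable $B$-concave map from an open convex subset of a normed space $X$ into $R^m$. The cone $B$ is closed and convex, has nonempty interior and contains no line.

Massam (1979) described the feasible boundary directions of (P) at a point $\bar x$ by her multi-face generalized cone of constancy. Membership of that cone has two requirements. The linearized constraint must run in a face $F$ of $B$, and the Taylor remainder of $g$ must lie in $-F$. The second requirement is the only place where the curvature of $g$ enters. Borwein and Wolkowicz (1981) developed the theory for faces that need not be exposed.

Sometimes the second requirement excludes nothing, although $g$ is curved in every direction. This happens at the origin for the inequalities $1-e^{-x_j}\ge0$, and for the matrix inequality $Y-Y^2\succeq0$. We ask: *for which cones can a curved constraint have, locally, the same feasible set as its linearization?*

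We answer this when $g(\bar x)=0$, $\nabla g(\bar x)$ is onto, and $g$ is twice differentiable at $\bar x$. The first two assumptions ensure that every face of $B$ takes part. Curvature is possible along an extreme ray exactly when that ray is isolated or is the distinguished ray of a Siegel cone. It is possible along all extreme rays and their limits exactly for direct sums of symmetric and polyhedral cones. For the exponential cone and the non-Euclidean $p$-norm cones ($1<p<\infty$, $m\ge3$), no curvature of any order is possible on the feasible set near $\bar x$.

Two bodies of earlier work are close. The first is the theory of matrix convex functions (Kraus (1936); see also Hansen and Tomiyama (2007)), in which a function whose second derivative vanishes at one point must be affine. That theory treats maps defined through eigenvalues. Our main tool, Theorem 4.1, gives a sharp inequality of this kind without any spectral structure or symmetry.

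The second is the theory of quadratic vector fields on tube domains, which are known to lead to Jordan algebras (Kaup, Matsushima and Ochiai (1970), Dorfmeister and Koecher (1977), Rothaus (1979)). Lemmata 4.2 and 4.3 follow that tradition and use its methods. They concern only the Hessian of $g$. The new step is that, along non-isolated extreme rays, the Hessian at one point controls the whole remainder.

Other rigidity theorems for cones assume that an order is preserved in both directions (Noll and Schäffer (1978)) or reversed (Walsh (2018)). No monotonicity is assumed here.

Section 2 collects known facts. Section 3 introduces exact constraints and gives the examples. Section 4 contains the growth inequality, the two classifications, and a unique continuation theorem that needs only one derivative. Section 5 treats the orthant, the semidefinite cone and nonlinear rescaling.

## 2. Preliminary results

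The polar cone $B^+$ consists of the linear functionals that are nonnegative on $B$. We write $y\le y'$ for $y'-y\in B$. A map $R$ is $B$-convex if $\phi R$ is convex for every $\phi\in B^+$, and $g$ is $B$-concave if $-g$ is $B$-convex. A differentiable $B$-convex map on an open convex subset of $R^m$ is continuously differentiable (Rockafellar (1970), Corollary 25.5.1).

Fix $\ell\in\operatorname{int}B^+$, and put

$$K=\{y\in B:\ell(y)=1\},\qquad B_T=\{y\in B:\ell(y)<T\}.$$

Let $E$ be the closure of the set $\operatorname{ext}K$ of extreme points of $K$, and let $E'$ be the set of non-isolated points of $E$. The isolated points of $E$ are extreme, and the rays that they span are called the *isolated extreme rays* of $B$. A *cap* is a nonempty set of the form $\{y\in K:p\cdot y>\gamma\}$. Every cap contains an extreme point.

DEFINITION 2.1. The cone $B$ is a *Siegel cone* if, in suitable linear coordinates $(t,z,w)\in R\times Z\times W$,

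$$B=\{(t,z,w):t\ge0,\ w\in B_0,\ tw-H(z)\in B_0\}.\tag{1}$$

Here $B_0\subset W$ is a closed convex cone containing no line, and $H:Z\to B_0$ is a homogeneous quadratic map vanishing only at $0$. The space $Z$ may be zero. For any such representation, the extreme ray spanned by $(1,0,0)$ is called a *Siegel ray* of $B$.

This is the construction of Vinberg (1963), with no homogeneity required.

DEFINITION 2.2. A *Euclidean Jordan algebra* is a Euclidean space with a commutative bilinear product $x\circ y=L_xy$ and a unit $e$, such that each $L_x$ is self-adjoint and commutes with $L_{x\circ x}$. A *symmetric cone* is the set of squares of such an algebra.

By the Koecher–Vinberg theorem, these are the homogeneous self-dual cones. The following four lemmata are standard.

LEMMA 2.1. (i) *Every neighbourhood of an extreme point $u$ of $K$ contains a cap containing $u$.*

(ii) *A cap containing a non-isolated extreme point contains two distinct exposed points of $K$.*

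(iii) *If $v$ is isolated in $E$, there is a linear functional $\omega$ with $\omega(v)>0$ and $\omega\le0$ on $E\setminus\{v\}$. The elements of $B^+$ vanishing at $v$ span all the functionals vanishing at $v$.*

PROOF. For (i), separate $u$ from the convex hull of the part of $K$ outside an open neighbourhood of $u$. Part (ii) follows from Straszewicz's theorem that the exposed points are dense in $\operatorname{ext}K$ (Rockafellar (1970), Theorem 18.6).

In (iii), the existence of $\omega$ follows from (i). The functional $\omega(v)\ell-\omega$ vanishes at $v$ and is at least $\omega(v)$ on $E\setminus\{v\}$. It therefore stays in $B^+$ under every small perturbation vanishing at $v$. ∎

For a cone $C$, let $\operatorname{aut}C$ be the Lie algebra of linear maps $A$ of its span such that $\exp(tA)C=C$ for all real $t$.

LEMMA 2.2 (Schneider and Vidyasagar (1970)). *If $\phi(Ay)=0$ whenever $y\in B$, $\phi\in B^+$ and $\phi(y)=0$, then $A\in\operatorname{aut}B$.*

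It suffices to test $y\in\operatorname{ext}K$, because every such $y$ is a nonnegative combination of extreme points at which $\phi$ vanishes.

LEMMA 2.3 (Vinberg (1963); Faraut and Korányi (1994), Section I.3). *Let $C$ be a finite-dimensional closed convex cone with interior and containing no line, and let*

$$\Phi(x)=\log\int_{C^+}\exp(-\phi(x))\,d\phi .$$

*On $\operatorname{int}C$ the function $\Phi$ is smooth and $\Phi''$ is positive definite, and $-\Phi'$ maps $\operatorname{int}C$ onto $\operatorname{int}C^+$. For $A\in\operatorname{aut}C$,*

$$\Phi(\exp(tA)x)=\Phi(x)-t\operatorname{tr}A .$$

Differentiating the last identity in $t$, and then twice in $x$, gives

$$\Phi'(x)[Ax]=-\operatorname{tr}A,\tag{2}$$

$$\Phi''(x)[Ax,b]=-\Phi'(x)[Ab],\tag{3}$$

$$\Phi'''(x)[Ax,b,c]=-\Phi''(x)[Ac,b]-\Phi''(x)[Ab,c].\tag{4}$$

LEMMA 2.4 (Faraut and Korányi (1994), Chapters III and IV). *In a Euclidean Jordan algebra, the cone of squares is the set of $x$ for which $L_x$ is positive semidefinite. It is also the closure of the set of points $\exp(L_a)e$. Its extreme rays are spanned by idempotents, and $x\circ x\ne0$ for $x\ne0$.*

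## 3. Exact constraints and their curved directions

Let $g(\bar x)=0$, and write

$$G=\nabla g(\bar x),\qquad \rho(d)=Gd-g(\bar x+d).$$

The remainder $\rho$ is $B$-convex, and it takes its values in $B$ by the gradient inequality. Hence $g(\bar x+d)\in B$ always implies $Gd\in B$.

DEFINITION 3.1. The constraint $g$ is *exact* at $\bar x$ if $g(\bar x)=0$, $G$ is onto, and $Gd\in B$ implies $g(\bar x+d)\in B$ for all $d$ in a neighbourhood of $0$. Its *set of curved directions* is

$$\Gamma(g)=\{Gd:\ Gd\in B,\ \rho(td)\neq0\text{ for all small }t>0\}.$$

We say that $g$ is *affine on the feasible set near* $\bar x$ if $\rho(d)=0$ for all small $d$ with $Gd\in B$.

By convexity, if $\rho(td)=0$ for one $t>0$, then $\rho$ vanishes on the segment $[0,td]$. So $g$ is affine on an initial segment in every direction that is not curved.

DEFINITION 3.2. An *admissible remainder* is a differentiable $B$-convex map $R$ from an open convex neighbourhood $U$ of $0$ in $R^m$ into $R^m$, with $R(0)=0$ and $R'(0)=0$, for which there is $T>0$ such that $B_T\subset U$ and

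$$R(tu)=r_u(t)\,u\qquad(u\in E,\ 0\le t<T).\tag{5}$$

Such a map takes its values in $B$. Since $r_u(t)=\ell R(tu)$, both $r_u(t)$ and $r_u'(t)$ are continuous in $(u,t)$. By continuity it suffices to verify (5) for $u\in\operatorname{ext}K$.

LEMMA 3.1. *Let $g$ be exact at $\bar x$, let $J$ be a linear right inverse of $G$, and put $R=\rho\circ J$. Then $R$ is admissible, and*

$$\Gamma(g)=\{y\in B:R(ty)\ne0\text{ for all small }t>0\}.$$

*The map $g$ is affine on the feasible set near $\bar x$ if, and only if, $R$ vanishes on $B$ near $0$.*

*Conversely, if $R$ is admissible, then $g(y)=y-R(y)$ is exact at $0$.*

PROOF. For small $t>0$, uniformly in $u\in\operatorname{ext}K$, the equation

$$tu=g(\bar x+tJu)+R(tu)$$

expresses $tu$ as a sum of two elements of $B$. Both are therefore multiples of $u$, which gives (5).

If $k\in\ker G$ is small, then $\rho(k)=-g(\bar x+k)\in B\cap(-B)$, so $\rho(k)=0$. For small $d$, put $k=d-JGd$. We have

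$$\tfrac12JGd=\tfrac12d+\tfrac12(-k),\qquad d=\tfrac12(2JGd)+\tfrac12(2k).$$

Convexity now yields

$$0\le 2R(\tfrac12Gd)\le\rho(d)\le\tfrac12R(2Gd).$$

This proves the assertions about $\Gamma(g)$ and affinity.

Conversely, let $R$ be admissible. Since $R'(0)=0$, there is $t_0>0$ with $r_u(t)\le t$ for all $u\in E$ and $t\le t_0$. The convex set $\{y\in U:y-R(y)\in B\}$ contains all the corresponding points $tu$, and hence contains $B_{t_0}$. ∎

If $g$ is twice differentiable at $\bar x$, then $R(y)=Q(y)+o(|y|^2)$, and $Q$ is a map of the following kind.

DEFINITION 3.3. A *squaring* of $B$ is a homogeneous quadratic map $Q:R^m\to B$ such that $Q(u)=q(u)u$, with $q(u)$ a scalar, for all $u\in E$. We write $a\circ b=L_ab$ for the symmetric bilinear map with $a\circ a=Q(a)$.

The forms $\phi Q$, $\phi\in B^+$, are positive semidefinite. Every squaring is therefore itself an admissible remainder.

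Each of the following examples gives, by Lemma 3.1, an exact constraint of class $C^\infty$ on $R^m$.

EXAMPLE 3.1. Let $v$ be isolated in $E$, and take $\omega$ from Lemma 2.1(iii). Let $\theta$ be a convex $C^\infty$ function that is zero on $(-\infty,0]$ and positive elsewhere. Then $R(y)=\theta(\omega(y))v$ is admissible, and $v$ is a curved direction.

EXAMPLE 3.2. Let $B$ be given by (1), and put

$$Q(t,z,w)=(t^2,tz,H(z))\in B.$$

If $y=(t,z,w)\in B$ and $t=0$, then $Q(y)=0$. If $t>0$, then

$$y=Q(y)/t+(0,0,w-H(z)/t)$$

is a sum of two elements of $B$. So $Q$ maps each extreme ray into itself. It is a squaring, and $(1,0,0)$ is a curved direction.

The ice-cream cone $2y_1y_3\ge y_2^2$, $y_1,y_3\ge0$, considered by Massam (1979), is the case $H(y_2)=y_2^2/2$.

EXAMPLE 3.3. If $B$ is symmetric, the Jordan square is a squaring by Lemma 2.4. Every nonzero element of $B$ is then a curved direction.

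## 4. Characterization of the cones

We now show that these three examples account for all the possibilities. Lemmata 4.1 to 4.3 describe squarings, and Theorem 4.1 passes from the Hessian to the whole remainder. The classifications are Theorems 4.2 and 4.3.

LEMMA 4.1. *Let $Q$ be a squaring. Then $L_a\in\operatorname{aut}B$ for every $a\in R^m$. For $x\in B$, the eigenvalues of $L_x$ are real and nonnegative.*

PROOF. Let $\phi\in B^+$ vanish at $u\in\operatorname{ext}K$. The positive semidefinite form $\phi Q$ vanishes at $u$, so $\phi(a\circ u)=0$ for all $a$. Lemma 2.2 gives the first assertion.

For $x\in\operatorname{int}B$, identity (3) with $C=B$ and $A=L_a$ reads

$$\Phi''(x)[L_xa,b]=-\Phi'(x)[a\circ b].$$

The right side is symmetric and positive semidefinite in $(a,b)$, because $-\Phi'(x)\in B^+$. Thus $L_x$ is self-adjoint and positive semidefinite for the inner product $\Phi''(x)$. The assertion about eigenvalues extends to $\partial B$ by continuity. ∎

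LEMMA 4.2. *Let $Q$ be a squaring. If $u\in E$ and $q(u)>0$, then $u$ spans a Siegel ray of $B$.*

PROOF. Put $c=u/q(u)$ and $L=L_c$, so that $Lc=c$. Automorphisms of $B$ preserve the union of the rays through $E$. For each $a$, the curve $c(s)=\exp(sL_a)c$ therefore satisfies $Q(c(s))=\lambda(s)c(s)$, with $\lambda$ smooth and $\lambda(0)=1$. Differentiating at $s=0$ gives

$$2L^2a=La+\lambda'(0)c .$$

Hence $(L-I)(2L-I)L=0$, and the eigenspace of $L$ for the eigenvalue $1$ is spanned by $c$.

Let $Z$ and $W$ be the eigenspaces for $\frac12$ and $0$, and write $(t,z,w)$ for $tc+z+w$. Exponentiating $L$ shows that

$$M_s(t,z,w)=(s^2t,sz,w),\qquad s>0,$$

is an automorphism of $B$. Letting $s\to0$, we see that the projection $\Pi$ onto $W$ maps $B$ into $B_0=B\cap W$. Letting $s\to\infty$ in $s^{-2}M_s$, we see that $t\ge0$ on $B$.

Each of the maps

$$s^{-2}M_s^{-1}Q(M_s(t,z,w))=t^2c+tz+M_{1/s}Q(z+w/s)$$

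is a squaring. So is their limit as $s\to\infty$, which is $(t^2,tz,H(z))$ with $H(z)=\Pi Q(z)\in B_0$.

Apply Lemma 4.1 to this limit, and write $H(\cdot,\cdot)$ for the symmetric bilinear map of $H$. For every $\zeta\in Z$, the nilpotent map $(t,z,w)\mapsto(0,t\zeta,2H(\zeta,z))$ belongs to $\operatorname{aut}B$. Its exponential is

$$(t,z,w)\mapsto(t,\ z+t\zeta,\ w+2H(\zeta,z)+tH(\zeta)).$$

For $t>0$, take $\zeta=-z/t$. We obtain

$$(t,z,w)\in B\iff(t,0,w-H(z)/t)\in B\iff tw-H(z)\in B_0 .$$

Thus the two sides of (1) agree where $t>0$. Both are closed, lie in $\{t\ge0\}$, and are stable under addition of positive multiples of $c$. They are therefore equal.

Finally, if $H(z)=0$, then $(1,sz,0)\in B$ for all real $s$, so $z=0$. ∎

LEMMA 4.3. *Let $Q$ be a squaring, and let $S$ be either $\operatorname{ext}K$ or $E'$. Suppose that $S$ is nonempty and that $q>0$ on $S$. Then $V=\operatorname{span}S$ is invariant under every $L_a$. With the product $\circ$, it is a Euclidean Jordan algebra whose cone of squares is $B\cap V$.*

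PROOF. The convex cone $C$ generated by $S$ is closed, because either $C=B$ or $S$ is a compact subset of $K$. It is preserved by all automorphisms of $B$. Hence $V$ is invariant under each $L_a$, and the restriction belongs to $\operatorname{aut}C$. For the rest of the proof, $L_a$ denotes this restriction and all vectors lie in $V$.

Put $\tau(a)=\operatorname{tr}L_a$. For $u\in S$ we have $L_uu=q(u)u$, so Lemma 4.1 gives $\tau(u)\ge q(u)>0$. Thus $\tau\in\operatorname{int}C^+$. Apply Lemma 2.3 to $C$. There is $e\in\operatorname{int}C$ with $-\Phi'(e)=\tau$. We give $V$ the inner product $\langle a,b\rangle=\Phi''(e)[a,b]$.

Identities (2) and (3) at $e$, applied to the maps $L_a$ and to $I$, give

$$\tau(a\circ e)=\tau(a),\qquad\langle a\circ e,b\rangle=\tau(a\circ b),\qquad\langle e,b\rangle=\tau(b).$$

It follows that $L_e$ is self-adjoint and that $e\circ e=e$. Identity (4) with $A=L_e-I$ then shows that $L_e-I$ is skew-adjoint. So $L_e=I$, and $e$ is a unit.

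Next, (4) with $A=L_a$ gives

$$\Phi'''(e)[a,b,c]=-\langle a\circ c,b\rangle-\langle a\circ b,c\rangle .$$

Interchanging $a$ and $b$ shows that every $L_c$ is self-adjoint. Consequently $\Phi'''(e)[a,b,c]=-2\langle a\circ b,c\rangle$.

The commutator $D=L_aL_b-L_bL_a$ belongs to $\operatorname{aut}C$, and $De=0$. By Lemma 2.3, $\exp(tD)$ preserves the cubic form $\Phi'''(e)$. Writing $x^2=x\circ x$, we get

$$0=\langle x^2,Dx\rangle=\langle a,(L_{x^2}L_x-L_xL_{x^2})b\rangle .$$

Since $a$ and $b$ are arbitrary, $V$ is a Euclidean Jordan algebra.

Let $\Sigma$ be its cone of squares. The points $\exp(L_a)e$ lie in $C$, so $\Sigma\subset B\cap V$ by Lemma 2.4. If $x\in B\cap V$, then $L_x$ is self-adjoint with nonnegative eigenvalues, so $x\in\Sigma$. ∎

The next theorem needs no second derivative.

THEOREM 4.1. *Let $R$ be an admissible remainder, with $T$ as in* (5), *and let $u\in E'$. Then*

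$$t\mapsto\frac{(T-t)\,r_u(t)}{t^2}\quad\text{is nonincreasing on }(0,T).$$

*If $u$ is a limit of isolated points of $E$, then $r_u=0$ on $[0,T)$.*

*In particular, if $R(y)=Q(y)+o(|y|^2)$ with $Q$ quadratic, then*

$$0\le r_u(t)\le\frac{q(u)\,t^2}{1-t/T}\qquad(u\in E',\ 0\le t<T).\tag{6}$$

PROOF. Fix $t\in(0,T)$, and write $r=r_u(t)$ and $r'=r_u'(t)$. The monotonicity assertion amounts to the inequality

$$r+(T-t)r'\le\frac{2T}{t}\,r.\tag{7}$$

Suppose that $v\in E$, $\phi\in B^+$ and $\phi(v)=0$. The nonnegative function $\phi R$ then vanishes at $tv$, so that

$$\phi R'(tv)=0.\tag{8}$$

There are three cases.

*Case I. The point $u$ is the limit of isolated points $v_k$ of $E$.*

By (8) and Lemma 2.1(iii), the range of $R'(tv_k)$ lies in the line spanned by $v_k$. By continuity, the range of $R'(tu)$ lies in the line spanned by $u$. The vector

$$R(tv_k)-R(tu)=r_{v_k}(t)(v_k-u)+(r_{v_k}(t)-r)u$$

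is therefore at distance $o(|v_k-u|)$ from that line. But $v_k-u$ is a nonzero vector in $\ker\ell$, which is complementary to the line. Hence $r=\lim r_{v_k}(t)=0$. As $t$ was arbitrary, $r_u$ vanishes identically, and (7) holds.

*Case II. The point $u$ is a non-isolated extreme point.*

Let $\sigma(p)=\max_{y\in K}p\cdot y$. Lemma 4.4, proved below, provides points $u_1,u_2\in\operatorname{ext}K$ arbitrarily close to $u$, and vectors $p_1,p_2$, such that $p_i\cdot u_i=\sigma(p_i)$ and

$$(p_2-p_1)\cdot(u_2-u_1)>\frac1{2m}\,|p_2-p_1|\,|u_2-u_1|.\tag{9}$$

Put $\phi_i(y)=\sigma(p_i)\ell(y)-p_i\cdot y$. Then $\phi_i\in B^+$ and $\phi_i(u_i)=0$. The numbers

$$a=\phi_2(u_1),\qquad b=\phi_1(u_2)$$

are nonnegative, and $a+b$ is the left side of (9). In particular $a+b>0$. Since $\sigma$ is Lipschitz, (9) gives

$$|\phi_2-\phi_1|\,|u_2-u_1|\le\kappa(a+b),\tag{10}$$

where $\kappa$ depends only on $B$ and $\ell$.

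Let $u_1$ and $u_2$ tend to $u$ through such pairs. Using (8), then the continuity of $R'$ together with (10), and finally (5), we obtain

$$\begin{aligned}
t\,\phi_2R'(tu_1)(u_2-u_1)&=(\phi_2-\phi_1)R'(tu_1)(tu_2-tu_1)\\
&=(\phi_2-\phi_1)\big(R(tu_2)-R(tu_1)\big)+o(a+b)\\
&=-r_{u_2}(t)\,b-r_{u_1}(t)\,a+o(a+b)\\
&=-r(a+b)+o(a+b).
\end{aligned}$$

Now fix $s\in(t,T)$. The convex function $\phi_2R$ vanishes at $su_2$, and

$$su_2-tu_1=(s-t)u_1+s(u_2-u_1).$$

The gradient inequality at $tu_1$ therefore gives

$$0\ge\big(r_{u_1}(t)+(s-t)r_{u_1}'(t)\big)a+s\,\phi_2R'(tu_1)(u_2-u_1).$$

Combining this with the preceding computation,

$$\big(r+(s-t)r'\big)a\le\frac st\,r(a+b)+o(a+b).$$

Interchanging the indices gives the same inequality with $b$ in place of $a$ on the left. Add the two, divide by $a+b$ and pass to the limit. The result is $r+(s-t)r'\le2sr/t$, and (7) follows as $s\to T$.

*Case III. The point $u$ is any other point of $E'$.*

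Then $u$ is a limit of non-isolated extreme points, and (7) follows from Case II by continuity.

Finally, when $R$ has a quadratic expansion, the nonincreasing function of the theorem tends to $Tq(u)$ as $t\to0$. This gives (6). ∎

It remains to justify (9). The difficulty is that $K$ need have no smoothness or curvature near $u$.

LEMMA 4.4. *Every neighbourhood of a non-isolated extreme point $u$ of $K$ contains points $u_1,u_2$ of $K$, exposed by vectors $p_1,p_2$, for which* (9) *holds.*

PROOF. Inside the neighbourhood, choose a cap $\{y\in K:p_0\cdot y>\gamma\}$ that contains $u$ and is not all of $K$. Let $\sigma_0$ be the support function of its complement in $K$. The open set

$$\Omega=\{p\in R^m:\sigma(p)>\sigma_0(p)\}$$

consists of the $p$ whose maximizers on $K$ all lie in the cap.

If $p\in\Omega$ and $y$ is a maximizer for $p$, then $p\cdot y>\sigma_0(p)$ and $p_0\cdot y>\sigma_0(p_0)$. By convexity of $\sigma_0$, the segment $[p,p_0]$ lies in $\Omega$. So $\Omega$ is connected.

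The function $\sigma$ is differentiable at $p$ exactly when $p$ exposes a point of $K$, and that point is $\nabla\sigma(p)$. By Lemma 2.1(ii), $\sigma$ is not affine on $\Omega$. Its distributional Hessian $(\mu_{ij})$ is a positive semidefinite matrix of measures, so the trace $\mu$ is nonzero on $\Omega$.

Choose a smooth $\eta\ge0$, with compact support in $\Omega$, such that $\int\eta\,d\mu=1$. Choose $j$ with $\int\eta\,d\mu_{jj}\ge1/m$. Let $e_j$ be the $j$th coordinate vector, and for $h>0$ define, almost everywhere,

$$D_h(p)=\frac{\nabla\sigma(p+he_j)-\nabla\sigma(p)}{h}.$$

As $h\to0$,

$$\int\eta\;e_j\cdot D_h\,dp\to\int\eta\,d\mu_{jj}\ge\frac1m .$$

On the other hand,

$$\int\eta\,|D_h|\,dp\le\int\!\!\int_0^1\eta(p-\lambda he_j)\,d\lambda\,d\mu(p)\to1 .$$

For a smooth convex function, this inequality follows from $|Ae_j|\le\operatorname{tr}A$ for positive semidefinite $A$. For $\sigma$ it follows by mollification.

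Thus $\int\eta\,\big(e_j\cdot D_h-|D_h|/(2m)\big)\,dp>0$ for small $h$. Take a point $p_1$ where the integrand is defined and positive, and put $p_2=p_1+he_j$. For small $h$ both points lie in $\Omega$. The points $u_i=\nabla\sigma(p_i)$ lie in the cap and satisfy (9). ∎

We can now answer the question of the introduction, first for one ray and then for all rays through $E$ at once.

THEOREM 4.2. *Consider the constraints $g$ that are exact and twice differentiable at $\bar x$.*

(i) *A point $u\in E$ belongs to $\Gamma(g)$ for some such $g$ if, and only if, $u$ spans an isolated extreme ray or a Siegel ray.*

(ii) *Every such $g$ is affine on the feasible set near $\bar x$ if, and only if, $B$ has no isolated extreme ray and is not a Siegel cone.*

PROOF. Examples 3.1 and 3.2 give the "if" part of (i) and the "only if" part of (ii).

Let $R=Q+o(|y|^2)$ be the remainder given by Lemma 3.1. Suppose that $u\in E'$ and that $r_u(t)\neq0$ for some $t<T$. Then $q(u)>0$ by (6), and $u$ spans a Siegel ray by Lemma 4.2. This completes (i).

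If $B$ has no isolated extreme ray and is not a Siegel cone, the same argument gives $R(tu)=0$ for all $u\in E$ and $0\le t<T$. The nonnegative convex function $\ell R$ then vanishes on $B_T$, and so does $R$. Lemma 3.1 completes (ii). ∎

THEOREM 4.3. *Consider again the constraints $g$ that are exact and twice differentiable at $\bar x$.*

(i) *There is one with $E\subset\Gamma(g)$ if, and only if, $B$ is the direct sum of a symmetric cone and a polyhedral cone. Either summand may be zero.*

(ii) *There is one with $\nabla^2g(\bar x)(d,d)\ne0$ whenever $Gd$ spans an extreme ray if, and only if, $B$ is symmetric.*

PROOF. For sufficiency in (i), use the Jordan square on the symmetric summand. On the polyhedral summand, use the sum of the remainders of Example 3.1 over its extreme rays. The extreme rays of a direct sum are those of its summands, so the resulting remainder is admissible. It is nonzero at $tu$ for all $u\in E$ and $t>0$.

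For necessity, let $E\subset\Gamma(g)$. By Theorem 4.1, $q>0$ on $E'$, and no point of $E'$ is a limit of isolated points. Since $E$ is compact, it has only finitely many isolated points. If $E'$ is empty, $B$ is polyhedral. Otherwise Lemma 4.3 shows that $B\cap V$ is symmetric, where $V=\operatorname{span}E'$. Let $e$ be the unit of $V$.

Let $v$ be an extreme point outside $V$. It is isolated, so each continuous group of automorphisms $\exp(tL_a)$ fixes its ray. In particular, $L_ev$ is a multiple of $v$. But $L_ev=L_ve$ belongs to $V$, and so $L_ev=0$.

Let $P$ be the polyhedral cone generated by these points $v$. Then $B=(B\cap V)+P$, since the right side contains every extreme ray. The sum is direct, because $L_e$ is the identity on $V$ and is zero on the span of $P$.

In (ii), sufficiency is Example 3.3. For necessity, note that $Q(y)=-\frac12\nabla^2g(\bar x)(Jy,Jy)$. Thus $q>0$ on $\operatorname{ext}K$, and Lemma 4.3 applies with $V=R^m$. ∎

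Example 4.2 below shows that Theorems 4.2 and 4.3(i) fail if $g$ has only one derivative. The following form of rigidity survives.

THEOREM 4.4. *Suppose that $B$ has no isolated extreme ray, and let $g$ be exact at $\bar x$. Then either $g$ is affine on the feasible set near $\bar x$, or $B\setminus\Gamma(g)$ lies in a hyperplane through $0$.*

PROOF. Suppose that $B\setminus\Gamma(g)$ spans $R^m$. The set $N=\{y\in U:R(y)=0\}$ is convex, is closed relative to $U$, and has nonempty interior. We show that it contains $B_T$. Assume instead that $y_0\in B_T\setminus N$.

Take a closed ball $\beta\subset\operatorname{int}N$. The balls $y_0+\lambda(\beta-y_0)$, $0\le\lambda\le1$, lie in $U$. There is a least $\lambda$ for which this ball lies in $N$, and $0<\lambda<1$. That ball contains a boundary point $x_0$ of $N$, so $N$ has a unique outer unit normal $\nu$ at $x_0$. Since $x_0$ lies strictly between $y_0$ and an interior point of $N$,

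$$\nu\cdot(y_0-x_0)>0 .$$

Choose $x_k\in U\setminus N$ tending to $x_0$. These points do not minimize $\ell R$, so $R'(x_k)\neq0$. Along a subsequence, $R'(x_k)/\|R'(x_k)\|$ converges to some $A\ne0$. The gradient inequality at $x_k$ gives, in the limit,

$$\phi A(y-x_0)\le0\quad\text{whenever }\phi\in B^+,\ y\in U,\ \phi R(y)=0.\tag{11}$$

Taking $y\in N$ shows that $\phi A$ is a nonnegative multiple of $\nu$ for each $\phi\in B^+$. Hence $Ay=(\nu\cdot y)b$ for some nonzero $b\in B$.

Put $s=\ell(y_0)$. The set $\{u\in K:\nu\cdot(su-x_0)>0\}$ is a cap. By Lemma 2.1(ii), it contains an exposed point $u$ that is not a multiple of $b$. Choose $\phi\in B^+$ with $\phi(u)=0$ and $\phi(b)>0$. Then $\phi R(su)=0$ but $\phi A(su-x_0)>0$, contrary to (11). ∎

EXAMPLE 4.1. Let $m\ge3$, and suppose that every nonzero proper face of $B$ is a ray. Then $B$ has no isolated extreme ray. If $B$ has the form (1), the face $B_0$ spans $W$, so $W$ is one-dimensional and $B$ is a Lorentz (ice-cream) cone.

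For every other cone of this type, Theorem 4.2 shows that exact constraints, twice differentiable at $\bar x$, are affine on the feasible set near $\bar x$. This covers the $p$-norm cones with $1<p<\infty$, $p\ne2$.

The same conclusion holds for the exponential cone. Its extreme rays form an arc, and the only Siegel cones in $R^3$ are the Lorentz and simplicial cones.

EXAMPLE 4.2. Fix $\alpha\in(0,1)$ and $m\ge3$. Let $n$ be a norm on $R^{m-1}$, smooth away from $0$, such that

$$k_1|\xi|^2\le(\tfrac12n^2)''(z)[\xi,\xi]\le k_2|\xi|^2\quad(z\ne0),\qquad \frac{2k_2}{k_1}\le1+\frac1\alpha ,$$

for some positive $k_1,k_2$. Since $1+1/\alpha>2$, every sufficiently small smooth perturbation of the Euclidean norm qualifies. Choose one whose unit ball is not an ellipsoid. Then $B=\{(t,z):t\ge n(z)\}$ is one of the non-Lorentz cones of Example 4.1. Put

$$R(t,z)=n(z)^\alpha\,(n(z),z).$$

This map is of class $C^{1,\alpha}$, and $R'(0)=0$. It multiplies each nonzero boundary point of $B$ by a positive number.

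To prove $B$-convexity, we must show that $h=n^\alpha\Delta$ is convex whenever $\Delta(z)=n(z)-p\cdot z$ is nonnegative everywhere. By homogeneity and continuity, it suffices to examine $h''$ at points with $n(z)=1$. Write a direction as $\lambda z+\xi$ with $n'(z)\xi=0$, and put $\chi=n''(z)[\xi,\xi]\ge k_1|\xi|^2$. The second derivative of $h$ in this direction is

$$\alpha(\alpha+1)\Delta\lambda^2-2\alpha\lambda\,(p\cdot\xi)+(1+\alpha\Delta)\chi .\tag{12}$$

For all real $s$,

$$0\le\Delta(z+s\xi)\le\Delta(z)-s\,p\cdot\xi+\tfrac12k_2s^2|\xi|^2 .$$

Hence $(p\cdot\xi)^2\le2k_2\Delta|\xi|^2\le(1+1/\alpha)\Delta\chi$, and (12) is nonnegative.

So $y-R(y)$ is an exact constraint of class $C^{1,\alpha}$ with $E\subset\Gamma(g)$. For the same cone, every twice differentiable exact constraint is affine on the feasible set near $\bar x$.

## 5. Reduction to the classical cases

Let $B=R^m_+$. Every extreme ray is isolated, so Theorem 4.1 imposes no condition. Indeed, any differentiable convex functions $r_j$ with $r_j(0)=r_j'(0)=0$ give an admissible remainder $(r_1(y_1),\dots,r_m(y_m))$. The choice $r_j(t)=t^4$ shows that (6) fails at isolated points.

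Next let $B$ be the cone of real positive semidefinite matrices of a fixed order at least two, and let $\ell$ be the trace. Then $E=E'$ is the set of orthogonal projections of rank one. Let $r$ be continuously differentiable and matrix convex of this order on an open interval containing $[0,T)$, with $r(0)=r'(0)=0$. The map $R(Y)=r(Y)$ is admissible, and $r_u=r$ for all $u$.

Theorem 4.1 says that $(T-t)r(t)/t^2$ is nonincreasing. In particular, $r''(0)=0$ forces $r=0$ on $[0,T)$, which is the classical rigidity recalled in the introduction. The matrix convex map

$$R(Y)=(I-Y)^{-1}-I-Y,\qquad Y\prec I,$$

is admissible with $T=1$, $q=1$ and $r_u(t)=t^2/(1-t)$. It gives equality in (6) for every $u$ and $t$, so that inequality is sharp.

Finally, nonlinear rescaling methods replace a constraint $y\in B$ by an equivalent curved constraint $\Psi(y)\in B$. See Polyak (1992) for the orthant, and Kočvara and Stingl (2003) for the semidefinite cone. Call $\Psi$ a *concave rescaling* of $B$ if the following conditions hold:

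(a) $\Psi$ is differentiable and $B$-concave near $0$, and twice differentiable at $0$;

(b) $\Psi(0)=0$ and $\Psi'(0)=I$;

(c) near $0$, $\Psi(y)\in B$ if, and only if, $y\in B$.

THEOREM 5.1. *If $B$ has a concave rescaling that is affine on no segment, then $B$ is the direct sum of a symmetric cone and a polyhedral cone. A cone without isolated extreme rays has such a rescaling if, and only if, it is symmetric.*

PROOF. Such a map is exact at $0$, and $\Gamma(\Psi)=B\setminus\{0\}$. So Theorem 4.3(i) applies. A nonzero polyhedral summand would supply an isolated extreme ray. Conversely, for a symmetric cone, take $\Psi(y)=y-y\circ y$. ∎

REMARKS. 1. In Massam's cone of constancy the step length may depend on the direction, whereas Definition 3.1 asks for a uniform one. Suppose only that $g(y)=y-R(y)$ satisfies (a) and (b), and that every direction in $B$ is feasible at $0$. The quadratic part of $R$ is still a squaring. The closed sets $\{u\in E:g(u/k)\in B\}$, for large integers $k$, cover $E$. By Baire's theorem, their interiors in $E$ have dense union.

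The proof of Theorem 4.1 uses (5) only near $u$. So, on this dense open subset of $E$, every curved direction still spans an isolated extreme ray or a Siegel ray.

2. Two questions are not settled here. One is whether Theorems 4.2 and 4.3(i) hold in the borderline class $C^{1,1}$. The other is which polyhedral cones admit a twice differentiable exact constraint that is curved along all their rays, including those that are not extreme.
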